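# The Exact Budget of DAUnTLeSS: A Sharp PAC Security Threshold for Mixed and Transformed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the DAUnTLeSS framework of Xiao and Devadas, each private sample is mixed with a public one and multiplied by a secret $d\times d$ matrix. At fixed confidence, their main theorem protects $O(d\log(1/\eta))$ Gaussian samples against reconstruction with relative error $\eta$, and only when $\eta=O(1/d)$. We determine the true number, including its leading constant. It is $(1+o(1))\kappa d/\eta^2$ with an explicit $\kappa$, where $d\to\infty$ and $\eta\to0$ at arbitrary rates. Below this threshold, every adversary succeeds with exponentially small probability, and for Gaussian data we find the exact exponent. Above it, a polynomial-time attack succeeds against every invertible key.

The threshold extends to non-Gaussian data with dependent coordinates. It is governed by the Fisher information of the private data rather than by their entropy. For the original model we also prove a bound of optimal order with explicit constants in every dimension.

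## 1 Introduction

Learning on transformed data lets a user outsource training without cryptographic computation. The user encodes all samples with one secret map, and a server trains on the encodings. Since the key is reused, every released sample leaks something about it. How many samples can be released safely?

Xiao and Devadas [XD21a] formalize this question as follows. Samples are row vectors in $\mathbb R^d$. A public sample $a$ and an independent private sample $p$ are mixed into $x=a+p$. The user holds an independent random invertible key $W$, whose inverse we denote by $V$. The adversary sees $m$ independent observations under this key,
$$D=(a_i,\,x_iW)_{i\le m},$$
and a fresh challenge $y=xW$. Its best success probability is
$$\mathrm{Succ}(m,\epsilon)=\sup_{Adv}\Pr\big(\|Adv(D,y)-x\|<\epsilon\big).$$
The scheme resists $(\epsilon,\delta)$ probably approximately correct (PAC) approximation if no adversary reaches probability $1-\delta$.

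We write $\mathrm{Succ}^+\ge\mathrm{Succ}$ for the same quantity when the adversary also receives the public part of the challenge. Equivalently, $\mathrm{Succ}^+$ is the best probability of recovering a designated private sample among $m+1$ released ones. An adversary can simulate any activation, quantization or further independent layers, so upper bounds on these probabilities cover all such variants.

In the *Gaussian model* of [XD21a], $a\sim N(0,\tau_aI)$ and $p\sim N(0,\tau_pI)$. Their key is *$\beta$-uniform*: the entries of $V$ are i.i.d. uniform on $[-\beta,\beta]$. Put
$$\tau=\tau_a+\tau_p,\qquad \rho=\tau_a/\tau_p,\qquad \eta=\epsilon/\sqrt{\tau d}.$$
For outputs quantized to a finite set $\mathcal K$, their main result (Corollary 2) asserts resistance when
$$m\le\frac{d^2\log(\beta/\Delta)-1}{\log|\mathcal K|+\frac d2\log(1+\rho)},\qquad \delta=\Big(1-\Phi\Big(\frac{2\epsilon c}{\sqrt\tau\Delta}\Big)\Big)\Big(1-2de^{-c^2/(2d\beta^2)}\Big).\tag{1}$$
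Here $\Delta,c$ are free parameters and $\Phi$ is the normal distribution function. Positivity of $\delta$ forces $c>\beta\sqrt{2d\ln 2d}$, and the Gaussian tail bound then gives
$$\frac\beta\Delta\le\frac1{2\eta d}\sqrt{\frac{\ln(1/\delta)}{\ln 2d}}.$$
For fixed $\delta$ and $\rho$, (1) therefore certifies $O(d\log(1/\eta))$ samples, and none unless $\eta=O(1/d)$.

We show that the true threshold is
$$m^*=\frac{\kappa d}{\eta^2},\qquad \kappa=\frac{\tau\tau_p}{\tau^2-\tau_p^2}.\tag{2}$$
With $u^2m^*$ samples and $u<1$, the optimal success probability is $\exp(-d(u-1-\ln u)+o(d))$.

### 1.1 Challenges

**Diminishing Information:** The argument for (1) charges every sample as much information as the first. Later samples reveal much less, so we must study the posterior of the key given all of them.

**Many Parameters and a Discontinuous Prior:** The key has $d^2$ entries, while $m/d$ may diverge arbitrarily slowly. This is outside the range of the usual Gaussian approximations of posteriors. Moreover, the uniform prior has infinite Fisher information, so the Bayesian Cramér–Rao inequality does not apply directly.

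**From the Key to One Sample:** An adversary need not estimate the key, and its answer may depend nonlinearly on the challenge. A lower bound on mean squared error would also leave room for success with constant probability.

### 1.2 Paper Organization and Contributions

Section 2 gives an explicit bound for the Gaussian model. Section 3 introduces the general model, the proof strategy and the attack. Section 4 analyzes the attack and the converse, and combines them into the main result, Corollary 1. Section 5 discusses related works and Section 6 concludes. The longer proofs are in the appendices.

Throughout, $A,P,X,Y$ are the $m\times d$ matrices with rows $a_i,p_i,x_i,x_iW$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. Distinct chi-square variables in one expression are independent.

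## 2 Warm-up: An Explicit Bound for Gaussian Data

Gaussian ciphertexts alone reveal the key only up to a rotation, which must be learned from the public samples. This observation already gives the right order of the budget.

**Theorem 1.** *In the Gaussian model with a $\beta$-uniform key, for all $d\ge2$, $m\ge1$ and $\epsilon,\beta,\tau_a,\tau_p>0$,*
$$\mathrm{Succ}(m,\epsilon)\le 6\left[110\,\eta^2\Big(1+\frac{(m+1)\rho}{d}\Big)\right]^{(d-1)/4}.$$

The proof is in Appendix A. As an example, take $d=3072$, $\tau_a=\tau_p$ and $\eta=0.01$. At $\delta=0.1$, (1) certifies no samples. Theorem 1 bounds the success probability by $2^{-125}$ after $80d=245{,}760$ samples.

The order is optimal. Write $A=(\tau_a/\tau)X+\sqrt{\tau_a\tau_p/\tau}\,Z$, where $Z$ is standard Gaussian and independent of $X$. For $m\ge d$, the least-squares guess $(\tau/\tau_a)yY^+A$ has error $\sqrt{\tau/\rho}\,xX^+Z$, whose squared norm is distributed as
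$$\frac\tau\rho\cdot\frac{\chi_d^2\,\tilde\chi_d^2}{\chi^2_{m-d+1}}.$$
So $O(d+d/(\rho\eta^2))$ samples suffice for an attack. For large $d$ and all $\epsilon^2\le10^{-3}\tau_pd$, the budget is thus $\Theta(d/(\rho\eta^2))$ with absolute constants.

## 3 General Data and Adversary Inference

### 3.1 Data and Keys

From now on, $L$ is a constant independent of $d$, and $c,C$ denote positive constants depending on $L$.

**Definition 1 (Regular Data).** *Independent centered samples $a,p$ with covariances $\Sigma_a,\Sigma_p$ are regular if the following hold.*

1. *$\Sigma_a\succeq I/L$, and every 1-Lipschitz function $f$ satisfies $\Pr(|f(a,p)-\mathbb Ef|\ge t)\le2e^{-t^2/L}$ for all $t>0$.*
2. *The private sample has density $e^{-U}$, where $U(p)=\sum_{k\le M}\phi_k(pb_k)$ and $M\le Ld$. The matrix with columns $b_k$ has norm at most $L$, and each $\phi_k''$ is $L$-Lipschitz with $|\phi_k''|\le L$.*

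Examples include Gaussians whose covariance spectrum is bounded above and below, and products of centered, smooth, bounded perturbations of a Gaussian. Another is the Markov random field with potential $\|p\|^2/2+\sum_{k\sim l}\phi(p_k-p_l)$ on a pixel grid, where $\phi$ is even, convex and as smooth as in condition 2. In these cases, concentration follows from the log-Sobolev inequality.

**Definition 2 (Regular Key).** *A key is regular if, up to a known scale factor, either $W$ or $W^{-1}$ has i.i.d. entries with a fixed density $q$ that is continuous almost everywhere and satisfies $q(t)\le Le^{-t^2/L}$.*

This includes $\beta$-uniform keys and Gaussian masking matrices.

Put $\Sigma=\Sigma_a+\Sigma_p$, $\psi=\nabla U(p)$ and $J=\mathbb E\psi^T\psi$. Thus $J$ is the Fisher information matrix of the private sample. Let $j_k$ and $v_k$ be the eigenvalues and orthonormal eigenvectors of $\Sigma^{1/2}J\Sigma^{1/2}$. The general threshold is
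$$m^*=\frac{\Xi}{\epsilon^2},\qquad \Xi=\sum_{k,l=1}^d\frac{j_k\;v_l^T\Sigma v_l}{j_kj_l-1}.\tag{3}$$
In the Gaussian model, all $j_k$ equal $j=\tau/\tau_p$. Then (3) reduces to (2), with $\kappa=j/(j^2-1)$.

### 3.2 Overview of Strategy

Under a relative change $V\mapsto V(I+H)$ of the key, one observation has score $S=I-x^T\psi$. Its covariance is the operator on $d\times d$ matrices
$$\mathcal FH=\mathbb E[\langle S,H\rangle S].$$
Let $\Gamma$ be a centered Gaussian matrix with covariance operator $(m\mathcal F)^{-1}$. Our attack estimates the key with a relative error that behaves like $\Gamma$.

For the converse, we bound the posterior of the key by the corresponding Gaussian density times $e^{o(d^2)}$. This factor absorbs both the boundary of the prior and the nonquadratic part of the likelihood, but it is too large for a single challenge. We therefore run the same adversary on $n$ independent challenges and take an $n$-th root. A suitable $n=o(d)$ reduces the loss to $e^{o(d)}$, while the challenges still probe almost independent parts of $\Gamma$.

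### 3.3 Algorithm Description

**Algorithm 1** Reconstruction by One Correction Step

**Input:** Observations $A,Y$ and a challenge $y$.

*Phase 1 - Rough Inversion*

1. Set $V_0=m(A^TY)^{-1}\Sigma_a$, or $V_0=I$ if $A^TY$ is singular. Set $X_0=YV_0$.

*Phase 2 - Correction*

2. Set $G_0=\mathcal F^{-1}\big(I-\frac1mX_0^T\nabla U(X_0-A)\big)$, with $\nabla U$ applied row by row.
3. Set $\hat V=V_0(I+G_0)$.

**Output:** $y\hat V$.

The algorithm runs in polynomial time given $\Sigma_a$, $\nabla U$ and $\mathcal F$, which depend only on the data distribution.

## 4 Privacy Analysis

We consider regular data in the regime
$$d\to\infty,\qquad \epsilon=o(\sqrt d),\qquad m/m^*\to u^2\quad\text{with } u\in(0,\infty).\tag{4}$$
Constants may now also depend on $u$. In the Gaussian model, $\tau_a$ and $\tau_p$ are fixed. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\omega(d)}$.

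### 4.1 Fisher Information of the Key

We use Adamczak's inequality [Ada15]. If a centered vector $z$ has the concentration property in Definition 1, then every matrix $B$ satisfies
$$\Pr(|zBz^T-\mathbb EzBz^T|\ge t)\le2\exp\big(-c\min\{t^2/\|B\|_F^2,\ t/\|B\|\}\big).\tag{5}$$
Since $\|\nabla^2U\|\le L^3$, this applies to $z=(a,x,\psi)$. In particular, $\langle S,H\rangle$ has sub-exponential norm at most $C\|H\|_F$.

**Lemma 1.** *We have $cI\preceq\mathcal F\preceq CI$ and $\Xi=\Theta(d^2)$. Moreover,*
$$\langle H,\mathcal FH\rangle=\mathbb E[xH\,\nabla^2U(p)\,H^Tx^T]+\operatorname{tr}H^2,\tag{6}$$
$$m\,\mathbb E\|\Sigma^{1/2}\Gamma\|_F^2=\Xi+O(d^{3/2}).\tag{7}$$

*Proof.* Integration by parts gives $\mathbb E\psi=0$, $\mathbb Ep^T\psi=I$ and $J=\mathbb E\nabla^2U$. Hence $\mathbb ES=0$, and $J\succeq\Sigma_p^{-1}$ by Cauchy–Schwarz. The spectra of $\Sigma$ and $J$ therefore lie in $[c,C]$. Also $j_k\ge1+c$, because $J^{1/2}\Sigma J^{1/2}\succeq I+J^{1/2}\Sigma_aJ^{1/2}$. This gives $\Xi=\Theta(d^2)$.

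Integration by parts also gives $\mathbb E[\langle S,H\rangle f]=-\mathbb E\langle xH,\nabla_pf\rangle$. The choice $f=\langle S,H\rangle=\operatorname{tr}H-xH\psi^T$ proves (6), and hence $\mathcal F\preceq CI$. Conditioning on $p$ gives
$$\langle H,\mathcal FH\rangle\ge\mathbb E(aH\psi^T)^2=\operatorname{tr}(H^T\Sigma_aHJ)\ge c\|H\|_F^2.$$

For (7), define a symmetric operator by $\langle H,\mathcal F_0H\rangle=\operatorname{tr}(H^T\Sigma HJ)+\operatorname{tr}H^2$. In the coordinates $\tilde H_{kl}=v_k^T\Sigma^{1/2}H\Sigma^{-1/2}v_l$, this form equals
$$\sum_{k,l}\big(j_l\tilde H_{kl}^2+\tilde H_{kl}\tilde H_{lk}\big),$$
so $\mathcal F_0\succeq cI$. Suppose $H$ is Gaussian with covariance $\mathcal F_0^{-1}$. Then the entries in each row of $\tilde H$ are independent, with variance $j_k/(j_kj_l-1)$ off the diagonal and $O(1)$ on it. Thus $\mathbb E\|\Sigma^{1/2}H\|_F^2=\Xi+O(d)$.

It remains to compare the two operators. By (5), $\operatorname{Var}(xBx^T)\le C\|B\|_F^2$. By duality, every scalar random variable $\xi$ satisfies $\|\mathbb E[(x^Tx-\Sigma)\xi]\|_F^2\le C\,\mathbb E\xi^2$. Summing over the entries $\xi$ of $\nabla^2U$ bounds the Hilbert–Schmidt norm:
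$$\|\mathcal F-\mathcal F_0\|_{HS}^2\le C\,\mathbb E\|\nabla^2U\|_F^2\le Cd.$$
The inverses then also differ by $O(\sqrt d)$ in this norm. The left side of (7) is the Hilbert–Schmidt inner product of $\mathcal F^{-1}$ with the operator $H\mapsto\Sigma H$, whose Hilbert–Schmidt norm is $O(d)$. This proves (7). ∎

In particular, (4) implies $m/d\to\infty$. In the Gaussian model, (6) gives
$$\mathcal FH=jH+H^T,\qquad \mathcal F^{-1}H=\frac{jH-H^T}{j^2-1}.\tag{8}$$

### 4.2 Transformed Data Recovery

**Theorem 2.** *Assume (4). For every invertible key, Algorithm 1 succeeds with probability $1-o(1)$ if $u>1$. In the Gaussian model with $u<1$, it succeeds with probability at least $\exp(-d(u-1-\ln u)-o(d))$.*

The proof is in Appendix B.

### 4.3 PAC Security

Let $\pi(\cdot\mid D)$ be the posterior density of $V$. For fixed $D$, let $\gamma_D$ be the density of $\hat V-V_0\Gamma$.

**Theorem 3.** *Assume (4) and a regular key. There is a deterministic sequence $r_d=o(d^2)$ such that, w.o.p., the true key satisfies*
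$$\pi(V\mid D)\le e^{r_d}\gamma_D(V).$$

The proof is in Appendix C. The next theorem, proved in Appendix D, turns this bound on the key into security for one sample.

**Theorem 4.** *Assume (4) with $u<1$ and a regular key. Then $\mathrm{Succ}^+(m,\epsilon)\le e^{-cd}$ for large $d$. In the Gaussian model,*
$$\mathrm{Succ}^+(m,\epsilon)\le\exp(-d(u-1-\ln u)+o(d)).$$

Success probabilities are nondecreasing in $m$, so Theorems 2 and 4 give the main result.

**Corollary 1 (Sharp PAC Security Threshold).** *Let the data and key be regular, and let $d\to\infty$ with $\epsilon=o(\sqrt d)$.*

1. *For each fixed $\delta\in(0,1)$, the largest $m$ at which the scheme resists $(\epsilon,\delta)$-PAC approximation is $(1+o(1))\,\Xi/\epsilon^2$.*
2. *No other distribution of invertible keys, independent of the data, has an asymptotically larger budget.*
3. *In the Gaussian model with $m/m^*\to u^2$ and $0<u<1$, both $\mathrm{Succ}$ and $\mathrm{Succ}^+$ equal $\exp(-d(u-1-\ln u)+o(d))$.*

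The formula identifies the source of the security amplification proposed in [XD21a]. For i.i.d. coordinates with scalar Fisher information $J$, it reads
$$m^*=\frac d{\eta^2}\cdot\frac{\tau J}{(\tau J)^2-1}.$$
We have $J\ge1/\tau_p$, with equality only for a Gaussian. Gaussian private data therefore have the largest budget for given variances. They are also the only ones for which the last factor diverges as $\tau_a\to0$.

Entropy alone does not control this factor. As $\alpha\to0$, the density proportional to $\exp(-t^2/2-\alpha\cos(t/\alpha^2))$ approaches the standard normal in variance and entropy. It is regular for each fixed $\alpha$, but $J\sim1/(2\alpha^2)$, so the factor tends to zero.

## 5 Related Works

**PAC Security and Instance Encoding:** The model and security definition come from [XD21a], which also observes that Gaussian keys hide rotations. Later work treats collaborative learning [XD21b], general data processing [XD23], and encodings that combine masking with noise [XSD24]. Carlini et al. [CDG+20] prove limits on indistinguishability for instance encodings. To our knowledge, no earlier work determines the order of the budget in $\eta$ for this model.

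**Reconstruction Bounds:** Maeng et al. [MGKS23] and Hwang, Li and Maeng [HLM26] use Fisher information to bound the mean squared error of inverting an encoder known to the adversary. Such bounds vanish for a noiseless invertible encoder. Decoy [SSS+26] bounds reconstruction error under a secret rotation and ideal Gaussian encoding, without plaintext examples. Cairney-Leeming, Bombari and Mondelli [CBM26] find a sharp reconstruction transition under differential privacy, where the protection comes from noise.

**Asymptotic Statistics:** The one-step correction and the use of Anderson's inequality for lower bounds come from the theory of Le Cam and Hájek [vdV98]. Relative updates are standard in independent component analysis [CL96], where the expression $j_k/(j_kj_l-1)$ appears in the Cramér–Rao bound [TKO06]. Auddy and Yuan [AY23] obtain high-dimensional minimax rates for that problem. General Bernstein–von Mises theorems such as [Spo13] need many more observations than parameters. Theorem 3 gives a much weaker approximation, but needs only $m/d\to\infty$. Taking a root of a bound for repeated trials is a form of the familiar tensor power trick.

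## 6 Conclusion

We have determined the PAC security budget of data mixing followed by a secret invertible matrix, for a class of data and keys containing the original model. Three limits remain. The leading constant is proved only as the relative error tends to zero. The attack needs the linear outputs, so a lossy activation may allow a larger budget. Finally, as in the analysis of [XD21a], the mixed samples are independent, and reuse of a private sample is not covered.

## A Proof of Theorem 1

*Proof.* Rescale so that $\tau=1$. By averaging over its coins, we may assume the adversary is deterministic. Let $f(V,D)$ be its success probability over the challenge. Put $s=\|X^TA\|_*/(d\tau_p)$, which is independent of $V$.

**Changing the Key Distribution:** Let $Q$ be the experiment in which $V$ has i.i.d. $N(0,\beta^2/3)$ entries. On the cube, the uniform key has likelihood ratio
$$\mathcal L=\prod_{k,l}\sqrt{\pi/6}\;e^{3V_{kl}^2/(2\beta^2)}.$$
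For $t$ uniform on $[-1,1]$, Hoeffding's lemma gives $\mathbb Ee^{\lambda t^2}\le e^{\lambda/3+\lambda^2/8}$. Take $\lambda=3/(2(d-1))$. Hölder's inequality under $Q$ then yields
$$\mathbb E[f\mid s]\le\big(\mathbb E\mathcal L^{1/(d-1)}\big)^{(d-1)/d}\,\mathbb E_Q[f^d\mid s]^{1/d}\le e^{9/16}(\pi e/6)^{d/2}\,\mathbb E_Q[f^d\mid s]^{1/d}.\tag{9}$$
Note that $f^d$ is the probability of succeeding on $d$ independent challenges.

**The Hidden Rotation:** Under $Q$, write $V=RO$, where $R=(VV^T)^{1/2}$ and $O$ is an independent Haar orthogonal matrix. Reveal $R$, $A$, $Z=XO^T$ and the $d$ rotated challenges $z_1,\dots,z_d$, whose plaintexts are $z_kO$. These determine $s$ and all the guesses. The rows of $Z$ and the $z_k$ are independent standard Gaussians, independent of $(R,O)$.

Given $x$, the public sample is $N(\tau_ax,\tau_a\tau_pI)$. So the posterior of $O$ has Haar density proportional to $e^{\langle B,O\rangle}$, where $B=Z^TA/\tau_p$ and $\|B\|_*=ds$. The normalizer is a symmetric convex function of the singular values of $B$, and is therefore at least its value at $sI$. Since $\langle B,O\rangle\le ds$, the posterior density is at most
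$$\Big(\int e^{-s\|O-I\|_F^2/2}\,dO\Big)^{-1}.$$

Let $\omega_k=2\pi^{k/2}/\Gamma(k/2)$ be the area of the unit sphere in $\mathbb R^k$, and let $w_d=\prod_{k\le d}\omega_k$. For antisymmetric $\Omega$, use the Cayley coordinates $O=(I-\Omega/2)^{-1}(I+\Omega/2)$. In the variables $(\Omega_{kl})_{k<l}$, Haar probability on the orthogonal group has density $w_d^{-1}\det(I+\Omega/2)^{-(d-1)}$ [Hua63]. We have $\|O-I\|_F\le\|\Omega\|_F$ and $\det(I+\Omega/2)\le e^{\|\Omega\|_F^2/8}$. A Gaussian integral now bounds the posterior density by
$$w_d\,(s'/\pi)^{d(d-1)/4},\qquad s'=s+(d-1)/4.\tag{10}$$

**Success under Haar Measure:** Fix the $z_k$ and the guesses, and let $O$ be Haar. Given $z_1O,\dots,z_{k-1}O$, the vector $z_kO$ is uniform on a sphere of dimension $d-k$. Its radius $t_k$ is the distance from $z_k$ to the span of its predecessors. By monotonicity of surface area for convex bodies, a ball of radius $\epsilon$ covers at most a fraction $(\epsilon/t_k)^{d-k}$ of this sphere.

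The $t_k\sim\chi_{d-k+1}$ are independent, and $\mathbb E\chi_k^{-(k-1)}=\omega_k/(2(2\pi)^{(k-1)/2})$. Together with (10), this gives
$$\mathbb E_Q[f^d\mid s]\le2^{-d}w_d^2\Big(\frac{\epsilon^2s'}{2\pi^2}\Big)^{d(d-1)/4}.$$
Stirling's lower bound gives $\omega_k^2/2\le e(2\pi e/k)^{k-1}$, and induction gives $\sum_{k\le d}(k-1)\ln(d/k)\le d(d-1)/4$. Hence
$$\mathbb E_Q[f^d\mid s]^{1/d}\le e\,\big(2e^3\epsilon^2s'/d^2\big)^{(d-1)/4}.\tag{11}$$

**Averaging:** Let $\Pi$ project onto the column space of $A$. Then
$$\|X^TA\|_*\le\|A\|_F^2+\|A\|_F\|\Pi P\|_F\le\tfrac43\|A\|_F^2+\tfrac34\|\Pi P\|_F^2.$$
The two squared norms have laws $\tau_a\chi^2_{md}$ and $\tau_p\chi^2_{d\min(m,d)}$. For $r=\max\{1,(d-1)/4\}$, the $L^r$ norm of $\chi_k^2$ is at most $k+d/2$. Minkowski's inequality gives $\|s'\|_{L^r}\le\frac43((m+1)\rho+d)$.

Substitute this into (9) and (11). The theorem follows from $e^{25/16}(\pi e/6)^{1/2}<6$ and $\frac83e^3(\pi e/6)^2<110$. ∎

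## B Proof of Theorem 2

In the remaining appendices, $d$ is large and
$$\nu=\sqrt{d/m},\qquad K=\min\{\ln(1/\nu),\ln d\},\qquad h=K^2\nu,\qquad\zeta=\nu^{1/3}.$$
Thus $\nu\to0$, $K\to\infty$ and $\epsilon=\Theta(\nu\sqrt d)$.

The likelihood of the key is $\ell_V(D)=|\det V|^m\prod_ie^{-U(y_iV-a_i)}$. At the true key, $\ell_{V(I+H)}/\ell_V=e^{m\Lambda(H)}$ for $\|H\|<1$, where
$$\Lambda(H)=\ln\det(I+H)-\frac1m\sum_i\big[U(p_i+x_iH)-U(p_i)\big].$$
Writing $S_i$ for the score of the $i$-th observation, define
$$G=\mathcal F^{-1}\nabla\Lambda(0)=\frac1m\sum_i\mathcal F^{-1}S_i,\qquad H_0=V^{-1}V_0-I,\qquad N=V_0^{-1}(\hat V-V).$$

**Lemma 2.** *The following hold w.o.p., uniformly in the key.*

1. *$\|G\|+\|H_0\|+\|X^TX/m-\Sigma\|\le CK\nu$.*
2. *For all $\|H\|\le h$, the operator $\nabla^2\Lambda(H)+\mathcal F$ has norm at most $\zeta$ with respect to the Frobenius inner product.*
3. *$\|N-G\|_F\le C\zeta K\nu\sqrt d$.*

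*Proof.* By Bernstein's inequality, an average of $m$ i.i.d. variables of bounded sub-exponential norm is within $K\nu$ of its mean, except with probability $2e^{-cK^2d}$. This therefore holds w.o.p. for $C^d$ such averages at once.

*Part 1.* For unit vectors $v,w$, the number $v^TGw$ is the average of the variables $\langle S_i,\mathcal F^{-1}(vw^T)\rangle$. These have bounded sub-exponential norm by (5) and Lemma 1. Taking $v,w$ in a $1/4$-net of the sphere bounds $\|G\|$. The same argument bounds $X^TX/m-\Sigma$ and $A^TX/m-\Sigma_a$. Finally, $I+H_0=(A^TX/m)^{-1}\Sigma_a$.

*Part 2.* Put $M_k(w)=\frac1m\sum_i\phi_k''(p_ib_k+x_iw)\,x_i^Tx_i$. Then
$$-\nabla^2\Lambda(H)[E,E]=\operatorname{tr}\big[((I+H)^{-1}E)^2\big]+\sum_k(Eb_k)^TM_k(Hb_k)(Eb_k).$$
The first term is within $Ch\|E\|_F^2$ of $\operatorname{tr}E^2$, and $\sum_k\|Eb_k\|^2\le L^2\|E\|_F^2$. By (6), it suffices to show that $\|M_k(w)-\mathbb EM_k(0)\|=o(\zeta)$, uniformly in $k$ and $\|w\|\le Lh$.

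At $w=0$, the net argument gives the bound $CK\nu$. For other $w$, use $s^2\le2t^2+2(|s|-t)_+^2$ with $t=\nu^{-1/4}$. For every unit vector $v$,
$$|v^T(M_k(w)-M_k(0))v|\le\frac{2Lt^2}m\sum_i|x_iw|+\frac{4L}m\sum_i(|x_iv|-t)_+^2.$$
The first term is at most $Ct^2h$, since $\|X\|\le C\sqrt m$.

The second term is convex in $v$. The unit ball lies in the convex hull of twice a $1/2$-net of the sphere, so it suffices to bound this term at $5^d$ vectors of norm two. At each of them, the summands have bounded sub-exponential norm and mean at most $\mathbb E(xv)^4/t^2\le C/t^2$. The total is w.o.p. at most
$$C(t^2h+t^{-2}+K\nu)\le CK^2\sqrt\nu=o(\zeta).$$

*Part 3.* By Part 2, $\nabla\Lambda(H_0)=\mathcal F(G-H_0)+E_0$ with $\|E_0\|_F\le\zeta\|H_0\|_F$. Direct differentiation shows that $\mathcal FG_0=(I+H_0)^T\nabla\Lambda(H_0)$. Since $N=I+G_0-(I+H_0)^{-1}$, we obtain
$$N-G=\mathcal F^{-1}\big(E_0+H_0^T\nabla\Lambda(H_0)\big)-H_0^2(I+H_0)^{-1}.\tag{12}$$
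Now use Part 1 and $K\nu\le\zeta$. ∎

*Proof of Theorem 2.* The reconstruction error is
$$y\hat V-x=xG+xE,\qquad E=(I+H_0)N-G.$$
By Lemma 2, $\|E\|_F=o(\epsilon)$ w.o.p. The challenge is independent of $E$, so $\|xE\|/\epsilon\to0$ in probability.

The matrices $\xi_i=\Sigma^{1/2}\mathcal F^{-1}S_i$ are i.i.d. and centered. Their covariance operator has bounded norm, and $\mathbb E\|\xi_i\|_F^4\le Cd^4$. Expanding the square gives
$$\operatorname{Var}\|\Sigma^{1/2}G\|_F^2\le C(d^4/m^3+d^2/m^2)=o(\epsilon^4).$$
Since $G$ and $\Gamma$ have the same covariance, (7) shows that $\|\Sigma^{1/2}G\|_F/\epsilon\to1/u$ in probability.

Given $G$, the variable $\|xG\|$ has second moment $\|\Sigma^{1/2}G\|_F^2$ and variance at most $C\|G\|^2$. The latter is $o(\epsilon^2)$ w.o.p., because $K\le\ln d$. Hence $\|y\hat V-x\|/\epsilon\to1/u$ in probability, which proves the first claim.

Now take the Gaussian model with $u<1$. Here
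$$E_0=\big((I+H_0)^{-T}-I+H_0^T\big)-(X^TX/m-\tau I)H_0/\tau_p.$$
By (8) and (12), $\|E\|\le CK^2\nu^2$ w.o.p. Also $\|x\|\le K\sqrt d$ w.o.p. So $\|xE\|=o(\epsilon)$ w.o.p.

The law of $G$ is invariant under orthogonal conjugation. Thus $\|xG\|$ has the law of $\|x\|\,\|G_{1,\cdot}\|$, with independent factors. For $l\ge2$,
$$G_{1l}=\frac1{m(j^2-1)}\sum_i(x_{il}\psi_{i1}-jx_{i1}\psi_{il}).$$
Given the first columns of $A$ and $P$, these entries are i.i.d. centered Gaussians with variance
$$\frac1{m^2(j^2-1)^2}\sum_i\big(\tau\psi_{i1}^2-2jx_{i1}\psi_{i1}+j^2x_{i1}^2/\tau_p\big).$$
These columns also determine $G_{11}$. With probability $1-o(1)$ over them, the variance is $(1+o(1))\kappa/m$ and $G_{11}^2=o(d/m)$.

Fix $0<u'<u$. By Cramér's theorem, $\chi_d^2/d$ has rate function $\frac12(t-1-\ln t)$. So the events $\|x\|^2<u'\tau d$ and $\|G_{1,\cdot}\|^2<u'\kappa d/m$ hold together with probability at least $e^{-d(u'-1-\ln u')-o(d)}$. With at least this probability, $\|xG\|\le(u'/u+o(1))\epsilon$. Subtract the $e^{-\omega(d)}$ probability that the bound on $xE$ fails, and let $u'\uparrow u$. ∎

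## C Proof of Theorem 3

Let $\pi$ be the prior density of $V$. We first remove the effect of its discontinuities.

**Lemma 3.** *There is a probability density $\tilde\pi$ such that, w.o.p.,*
$$\tilde\pi(V(I+H))\ge e^{-o(d^2)}\pi(V)\qquad\text{for all }\|H\|\le h.$$

*Proof.* Put $\lambda=\sqrt h$ and $q_\lambda(t)=\sup_sq(s)e^{-|t-s|/\lambda}$. As $\lambda\to0$, this converges to $q$ at its continuity points and is bounded by $Ce^{-|t|}$. Hence $Z_\lambda=\int q_\lambda\to1$.

Let $B$ be whichever of $V,W$ has i.i.d. entries. Define $\tilde\pi$ by giving these entries the density $q_\lambda/Z_\lambda$. The new density at $B'$ is at least the old density at $B$ times
$$Z_\lambda^{-d^2}\exp\Big(-\frac1\lambda\sum_{k,l}|B'_{kl}-B_{kl}|\Big).$$
We have $\|B\|_F\le Cd$ except with probability $e^{-cd^2}$. Replacing $V$ by $V(I+H)$ changes $B$ by at most $2h\|B\|_F$ in Frobenius norm. The displayed factor is then at least $Z_\lambda^{-d^2}e^{-C\sqrt h\,d^2}=e^{-o(d^2)}$.

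If $B=W$, the densities of $V$ also contain the Jacobian $|\det V|^{-2d}$. This changes by a factor $e^{O(hd^2)}$. ∎

*Proof of Theorem 3.* Let $\mu$ and $\tilde\mu$ be the marginal densities of $D$ under the priors $\pi$ and $\tilde\pi$. By Markov's inequality, $\tilde\mu(D)\le e^{d^{3/2}}\mu(D)$ w.o.p. We work on this event and on those of Lemmas 2 and 3.

Let $g$ be the density of $\Gamma$. For $\|H\|\le h$, Taylor's formula and Lemma 2 give
$$m\Lambda(H)=m\langle H,\mathcal FG\rangle-\tfrac m2\langle H,\mathcal FH\rangle+O(m\zeta dh^2)=\ln\frac{g(H-G)}{g(G)}+o(d^2),$$
since $m\zeta dh^2=\zeta K^4d^2$.

For unit vectors $v,w$, the variance of $v^T\Gamma w$ is at most $C/m$. A net argument gives $\|\Gamma\|\le C\nu$ with probability $1-o(1)$. Since $\|G\|=o(h)$ and $\nu=o(h)$, it follows that $\int_{\|H\|\le h}g(H-G)\,dH\ge1/2$. Therefore
$$\tilde\mu(D)\ge|\det V|^d\,\ell_V(D)\int_{\|H\|\le h}\tilde\pi(V(I+H))\,e^{m\Lambda(H)}\,dH\ge e^{-o(d^2)}\,\frac{|\det V|^d\,\ell_V(D)\,\pi(V)}{g(G)}.$$
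By Bayes' formula,
$$\pi(V\mid D)\le e^{o(d^2)}|\det V|^{-d}g(G).$$

Lemma 2 gives $|\ln g(G)-\ln g(N)|\le C\zeta K^2d^2$ and $d\,|\ln\det(I+H_0)|\le CK\nu d^2$. Both are $o(d^2)$. Since $\gamma_D(V)=|\det V_0|^{-d}g(N)$, the theorem follows. All the error bounds used are deterministic. ∎

## D Proof of Theorem 4

We use Anderson's inequality [And55]: a centered Gaussian measure gives a symmetric convex set at least as much mass as any of its translates.

*Proof.* Fix a deterministic adversary. All bounds below are uniform in this choice. Let $\mathcal G$ be the event on $(V,D)$ that the conclusions of Lemma 2 and Theorem 3 hold.

**Removing the Key from the Challenge Distribution:** Put $z=yV_0=x(I+H_0)$. The adversary's answer is a function of $(D,a,z)$, and its target is $zV_0^{-1}V$. Given $(V,D)$, the law of $(a,z)$ has density
$$|\det(I+H_0)|^{-1}\exp\big(U(p+xH_0)-U(p)\big)$$
with respect to the law of $(a,x)$, which we call the reference law.

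We have $\|x\|,\|\psi\|\le K\sqrt d$ w.o.p. On this event and $\mathcal G$, the density is at most $e^{CK^3\nu d}=e^{o(d)}$. Let $f(V,D)$ be the success probability when $(a,z)$ is drawn from the reference law instead. Then
$$\Pr(\text{success})\le e^{-\omega(d)}+e^{o(d)}\,\mathbb E[f\mathbf 1_{\mathcal G}].$$

**Repeating the Challenge:** We may assume $r_d\ge1$. Take $n=\lceil\sqrt{r_d}\rceil$, so that $n=o(d)$ and $r_d/n=o(d)$. Jensen's inequality and Theorem 3 give
$$\mathbb E[f\mathbf 1_{\mathcal G}]^n\le\mathbb E[f^n\mathbf 1_{\mathcal G}]\le e^{r_d}\,\mathbb E_D\,\mathbb E_{V\sim\gamma_D}f(V,D)^n.$$
The inner expectation is the probability of success on $n$ independent reference challenges. Under $\gamma_D$, their targets are $z_kV_0^{-1}\hat V-z_k\Gamma$, where $\Gamma$ is independent of the challenges and guesses.

Apply Anderson's inequality to $(z_k\Gamma)_{k\le n}$ and a product of balls. This gives
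$$\Pr(\text{success})\le e^{-\omega(d)}+e^{o(d)}\theta_n^{1/n},\qquad\theta_n=\Pr\big(\|z_k\Gamma\|<\epsilon\text{ for all }k\le n\big),\tag{13}$$
where the $z_k$ are independent copies of $x$.

**Regular Data:** Put $B=\Sigma^{1/2}\Gamma$. Choose $C_0$ so that $\|B\|\le C_0\nu$ with probability $1-o(1)$, and obtain $\bar B$ by capping the singular values of $B$ at $C_0\nu$. Capping is the Frobenius projection onto a convex set, so $\|\bar B\|_F$ is a $C$-Lipschitz function of $\Gamma$.

By (7) and Gaussian concentration, $\|B\|_F/\epsilon\to1/u$ in probability. The median of $\|\bar B\|_F$ is therefore $(1+o(1))\epsilon/u$. With $u'=(1+u)/2$, Gaussian concentration gives
$$\Pr(\|\bar B\|_F<\epsilon/u')\le e^{-cm\epsilon^2}\le e^{-cd^2}.$$

Fix $\Gamma$ outside this event. The function $x\mapsto\|x\Sigma^{-1/2}\bar B\|$ is at most $\|x\Gamma\|$ and is $C\nu$-Lipschitz. Its second moment is $\|\bar B\|_F^2$, so its mean is at least $\epsilon/u'-C\nu$. Definition 1 now gives
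$$\Pr_x(\|x\Gamma\|<\epsilon)\le2e^{-c\epsilon^2/\nu^2}\le e^{-cd}.$$
Thus $\theta_n\le e^{-cd^2}+e^{-cdn}\le2e^{-cdn}$, and (13) proves the first claim.

**Gaussian Data:** Condition on $z_1,\dots,z_n$ and extend their Gram–Schmidt vectors to an orthonormal basis. By (8), the law of $\Gamma$ is unchanged in this basis, and its entries $\Gamma_{kl}$ with $k\le n<l$ are i.i.d. $N(0,\kappa/m)$.

Let $t_k$ be the distance from $z_k$ to the span of its predecessors. The last $d-n$ coordinates of $z_k\Gamma$ equal $t_k(\Gamma_{kl})_{l>n}$ plus a function of the earlier rows of this block. The variables $t_k^2\sim\tau\chi^2_{d-k+1}$ are independent. Applying Anderson's inequality one row at a time, and then averaging over the $t_k$, gives
$$\theta_n^{1/n}\le\Pr\big(\chi^2_{d-n}\,\tilde\chi^2_{d-n}<(u^2+o(1))d^2\big).$$
By Cramér's theorem, the right side has exponential rate
$$\inf_{st\le u^2}\tfrac12\big(s+t-2-\ln(st)\big)=u-1-\ln u.$$
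The equality follows from $s+t\ge2\sqrt{st}$ and the fact that $r-1-\ln r$ decreases on $(0,1]$. Substituting into (13) completes the proof. ∎
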